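\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tail}{\mathcal{E}}
\newcommand{\nbhd}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\MH}{\mathrm{MH}}

\title{Median Selection Is Instance-Optimal\\for Policy Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding-time composition of language-model policies often ends with a choice: one of $M$ independent rollouts must be returned, using importance weights whose normalizer is unknown. The strongest known guarantees for this choice belong to independence Metropolis--Hastings (MH), which dominates importance resampling and is minimax optimal for bounded weights. We show that MH can nevertheless be far from optimal on individual instances, and we give a rule that is optimal on all of them up to universal constants. MH's selection probabilities are integrals whose endpoint is set by the largest weight in the pool. Our rule uses the pool's weighted median instead. It has no parameters, yet with a constant multiple of the budget it matches, up to a constant factor, any rule designed with approximate knowledge of the entire weight distribution. The matching bounds give an explicit formula for the sample complexity of every instance. The new rule converges geometrically whenever the weights have an exponential moment, which is necessary for any rule, whereas MH needs bounded weights. For log-normal weights, its budget is asymptotically equal to that of the best rule with full knowledge of the target, and MH's is larger by an unbounded factor.
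\end{abstract}

\section{Introduction}\label{sec:introduction}

Policies trained for different rewards can be combined at inference time by sampling from their weighted geometric mean over complete responses \citep{shi2024,chan2026}. Multiplying next-token probabilities gives a tractable decoder $q$, but it does not give the intended target $p$. The two are related by
\begin{equation}\label{eq:target}
    p=q\rho/Z,\qquad Z=\E_q\rho,
\end{equation}
where the weight $\rho$ is recorded during generation and the normalizer $Z$ is intractable. To correct the decoder, one generates a batch of $M$ rollouts and returns one of them. The same problem arises in reward-tilted decoding and wherever a proposal is used to sample an unnormalized density.

Which rollout should be returned? Sampling-importance-resampling (SIR) chooses in proportion to the weights. Independence Metropolis--Hastings (MH) runs a Markov chain through the pool \citep{gareev2024}. \citet{kurennoy2026} and \citet{shin2026} recently made a strong case for MH. It is at least as accurate as SIR on every instance. It has the smallest worst-case error under any given bound on $p/q$, and it is the only weight-based rule with this property for all such bounds.

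These results do not say how accurately a given instance can be sampled. The largest value of $p/q$ can be determined by a response that is almost never generated, and it need not reflect the difficulty of the instance. The other available benchmark is the coverage bound, which counts the target mass that the pool cannot reach. It applies even when $Z$ is known, so it cannot measure the cost of an unknown normalizer.

In this paper, we determine the best achievable error and give a rule that attains it. Our central result is that \emph{replacing the largest weight by the weighted median in the formula for MH's selection probabilities gives a rule that is optimal on every instance, up to universal constants.} Our contributions are the following.

\begin{enumerate}
    \item We introduce \textbf{median selection}. It uses the same rollouts and weights as MH and has no tuning parameters. Its integrands change sign, but the resulting selection probabilities are always nonnegative (Lemma~\ref{lem:valid}).

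    \item We prove \textbf{matching upper and lower bounds for every weight distribution}, in terms of one explicit function of its tail (Theorem~\ref{thm:main}). The lower bound holds for rules that are told the weight distribution up to a constant factor. It extends to decoders that query the policies adaptively (Proposition~\ref{prop:adaptive}).

    \item We identify the \textbf{exact condition for geometric convergence}. A finite exponential moment of the weights is necessary for any rule and sufficient for median selection. MH requires bounded weights (Corollary~\ref{cor:geometric}). With exponentially distributed weights, MH needs the square of the optimal budget.

    \item We show that \textbf{an unknown normalizer can be asymptotically free}. For log-normal weights and a class of similar tails, median selection needs $1+o(1)$ times the budget of the best rule that knows $p$ and $q$ (Theorem~\ref{thm:sharp}).
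\end{enumerate}

\section{Selecting from a pool of rollouts}\label{sec:algorithm}

An \emph{instance} consists of a proposal $q$ on a measurable space and a weight function $\rho>0$ with finite mean $Z$. Its target is given by~\eqref{eq:target}. We write $W=\rho/Z$ for the normalized weight and $Q$ for the law of $\rho(Y)$ under $Y\sim q$, which we call the \emph{weight law}. Unmarked expectations are under the proposal. In policy composition with mixing weights $w_i$, the decoder $q$ normalizes $\prod_i\pi_i(\cdot\mid h)^{w_i}$ at each prefix $h$, and $\rho$ is the product of these local normalizers along the response.

Let $Y_1,\ldots,Y_M$ be iid from $q$, with weights $r_j=\rho(Y_j)$. A \emph{selector} $\mathsf A$ is a randomized rule that observes the weights and returns one of the candidates. If $\nu$ is the law of the returned candidate, its error is
\[
    \err^{\mathsf A}_M(Q)=\|\nu-p\|_{\rm TV}.
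\]
Both $\nu$ and $p$ have densities with respect to $q$ that are functions of the weight, so the error depends on the instance only through $Q$. Appendix~\ref{app:adaptive} treats algorithms that see more than the weights.

For an endpoint $t\ge0$, define
\begin{equation}\label{eq:coefficients}
    a_j(t)=r_j\int_0^t\prod_{i\ne j}(1-sr_i)\,ds,
    \qquad\text{so that}\qquad
    \sum_{j=1}^Ma_j(t)=1-\prod_{i=1}^M(1-tr_i).
\end{equation}
MH starts at $Y_1$ and proposes $Y_2,\ldots,Y_M$ in turn. Its output has the same law as the candidate chosen with probabilities $a_j(1/\max_ir_i)$ \citep[Lemma~2 and its proof]{kurennoy2026}. This endpoint is the largest one at which every factor $1-sr_i$ stays nonnegative. We begin by observing what happens at an endpoint that does not depend on the pool.

\begin{lemma}[Fixed-endpoint identity]\label{lem:fixed}
For every fixed $t\ge0$ and every event $A$,
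\[
    \E\sum_{j=1}^Ma_j(t)\mathbf 1\{Y_j\in A\}=p(A)\bigl[1-(1-tZ)^M\bigr].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

A fixed endpoint in $(0,1/Z]$ thus gives a geometrically small bias, however heavy the tail of the weights. MH loses this property because a single large weight pulls its endpoint toward $0$. We cannot simply fix the endpoint, since $Z$ is unknown and the coefficients $a_j(t)$ may be negative. We need an endpoint that a few large weights cannot move far and that still produces probabilities.

Sort the pool so that $r_1\ge\cdots\ge r_M$, and define
\begin{equation}\label{eq:pivot}
    m=\max\Bigl\{k\le M:\sum_{i<k}r_i\le\sum_{i>k}r_i\Bigr\},
    \qquad t_*=1/r_m.
\end{equation}
The index $k=1$ always qualifies. The weight $r_m$ is a weighted median of the pool, up to the convention at the dividing point.

\begin{lemma}[Median selection is well defined]\label{lem:valid}
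For every pool of positive weights, $a_j(t_*)\ge0$ for all $j$, and $\sum_ja_j(t_*)=1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

\begin{algorithm}[t]
\caption{Median selection}\label{alg:median}
\begin{algorithmic}[1]
\Require Proposal $q$, weight function $\rho$, rollout budget $M\ge1$
\State Draw $Y_1,\ldots,Y_M$ independently from $q$ and set $r_j\gets\rho(Y_j)$
\State Relabel the candidates so that $r_1\ge\cdots\ge r_M$
\State $m\gets$ the largest $k\le M$ with $\sum_{i<k}r_i\le\sum_{i>k}r_i$ \Comment{MH corresponds to $m=1$}
\State $a_j\gets r_j\int_0^{1/r_m}\prod_{i\ne j}(1-sr_i)\,ds$ for $j=1,\ldots,M$
\State \Return $Y_j$ with probability $a_j$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:median} is unchanged when all weights are multiplied by a constant. Its integrands are polynomials of degree $M-1$, so Gauss--Legendre quadrature with $\lceil M/2\rceil$ nodes evaluates all of them exactly in $O(M^2)$ scalar operations. No further model evaluations are needed.

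\begin{example}\label{ex:rare}
Two equally weighted policies both choose a special first token with probability $\delta$. After this token they agree, and $\rho=1$. After the other first token they put probabilities $(2\pm\sqrt3)/4$ on two continuations in opposite orders, and $\rho=1/2$. Rescale the weights to $2$ and $1$. The agreement branch has target mass $2\delta/(1+\delta)$.

Take $M=4$. On the pool $(2,1,1,1)$, the heavy candidate is returned with probability $2/5$ by SIR, $15/32$ by MH, and $1/2$ by median selection. On all other pools, MH and median selection coincide. Their errors are
\[
    \err_4^{\MH}=\frac{\delta(1-\delta)^4}{8(1+\delta)},
    \qquad
    \err_4^{\med}=\frac{\delta^2(1-\delta)^3}{4(1+\delta)}.
\]
For general $M$, MH's error is $\frac{2\delta}{1+\delta}\bigl(\frac{1-\delta}2\bigr)^M$, which has order $\delta$ at every fixed budget. Median selection has $t_*=1$ unless at least $M/3$ candidates are heavy. By Lemma~\ref{lem:fixed}, its error is $O(\delta^{\lceil M/3\rceil})$ as $\delta\to0$.
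\end{example}

\section{Theoretical analysis of median selection}\label{sec:theory}

We describe an instance by the tail function
\[
    \tail(\tau)=\E(W-\tau)_+,\qquad\tau\ge1.
\]
It is continuous and nonincreasing, and $\tail(1)=\E(1-W)_+=\|p-q\|_{\rm TV}$. Any rule that returns one of the candidates satisfies $\nu\le Mq$, even if it knows $p$ and $q$. Applying this inequality to $\{W>M\}$ gives the familiar \emph{coverage bound}
\begin{equation}\label{eq:coverage}
    \|\nu-p\|_{\rm TV}\ge\tail(M).
\end{equation}
The quantity that governs selection with an unknown normalizer is
\begin{equation}\label{eq:phi}
    \Phi_N(Q)=\max_{1\le\tau\le N}\Bigl(\frac{\tail(\tau)}2\Bigr)^{N/\tau},
    \qquad N\in[1,\infty).
\end{equation}
It is nonincreasing in $N$. The term $\tau=N$ is half the coverage bound. Informally, a smaller level $\tau$ matters when about $N/\tau$ candidates exceed it, because they then carry a constant share of the pool's weight.

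\subsection{Optimality on every instance}

A selector designed for one exact weight law knows $Z$, so a meaningful benchmark must leave some uncertainty. We leave very little. Define
\[
    \nbhd(Q)=\Bigl\{Q':\ \tfrac12\le\tfrac{dQ'}{dQ}\le\tfrac32\Bigr\},
    \qquad
    R_M(Q)=\inf_{\mathsf A}\sup_{Q'\in\nbhd(Q)}\err_M^{\mathsf A}(Q').
\]
The competing selector may depend on $Q$ and $M$. It knows which weights can occur, and it knows their probabilities and the normalizer to within 50\%. Instance optimality in this paper refers to this local minimax benchmark.

\begin{theorem}[Instance optimality]\label{thm:main}
There is a universal constant $C$ such that, for every weight law $Q$ and every $M\ge C$,
\begin{equation}\label{eq:main}
    \Phi_{129M}(Q)\;\le\;R_M(Q)\;\le\;\sup_{Q'\in\nbhd(Q)}\err_M^{\med}(Q')\;\le\;C\,\Phi_{M/C}(Q).
\end{equation}
The first inequality holds for all $M\ge1$. In particular,
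\[
    \err^{\med}_{M'}(Q)\le C\,R_M(Q)\qquad\text{whenever }M'\ge129\,CM.
\]
\end{theorem}
\begin{proof}[Proof idea]
We compare the random endpoint $t_*$ with a fixed endpoint that is used only in the analysis. The median falls short of it only if large weights carry about half of the pool's total, which is a large-deviation event. If the median overshoots, the integrands are already small. This gives error $O(e^{-c\gamma M})$ when the tail decays at exponential rate $\gamma$, and truncation reduces every instance to that case. For the lower bound, we vary the proposal mass above level $\tau$. Derivatives of order about $M/\tau$ are much larger for the target probability than they can be for any selector. The full proof is in Appendices~\ref{app:decomposition}--\ref{app:lower}.
\end{proof}

The theorem needs no moment or regularity assumptions. Solving $\Phi_N(Q)\le\varepsilon$ for $N$ gives the sample complexity. For $\varepsilon<\tail(1)/2$, the smallest solution is
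\begin{equation}\label{eq:budget}
    N(\varepsilon)=\sup_{\tau\ge1:\ \tail(\tau)>2\varepsilon}\ \tau\cdot\frac{\log(1/\varepsilon)}{\log(2/\tail(\tau))}.
\end{equation}
Every selector needs at least $N(\varepsilon)/129$ rollouts to reach error $\varepsilon$ throughout $\nbhd(Q)$. Median selection reaches error $C\varepsilon$ with $CN(\varepsilon)$ rollouts, without being given $Q$ or $\varepsilon$.

\subsection{Comparison with Metropolis--Hastings}

\begin{proposition}[Lower bounds for MH]\label{prop:mh}
For every $Q$, $M\ge1$, and $\tau\ge1$,
\begin{equation}\label{eq:mh}
    \err_M^{\MH}(Q)\ge\tail(\tau)(1-1/\tau)^M.
\end{equation}
Moreover, $\err_M^{\MH}(Q)\ge\Phi_{6M}(Q)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mh}.
\end{proof}

The second statement shows that MH never beats median selection by more than constant factors in budget and error. The first explains why it can lose by much more. For a large level $\tau$, each additional $\tau$ rollouts multiply the right-hand side of~\eqref{eq:mh} by about $1/e$. They multiply the corresponding term of~\eqref{eq:phi} by $\tail(\tau)/2$, which can be arbitrarily small.

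We say that a method \emph{converges geometrically} on an instance if its error is $O(\kappa^M)$ for some $\kappa<1$.

\begin{corollary}[Geometric convergence]\label{cor:geometric}
For any instance, the following are equivalent:
\begin{enumerate}
    \item[(i)] some sequence of rules that return one of the candidates, possibly with full knowledge of $p$ and $q$, converges geometrically;
    \item[(ii)] $\E e^{uW}<\infty$ for some $u>0$;
    \item[(iii)] median selection converges geometrically.
\end{enumerate}
MH converges geometrically only if $W$ is essentially bounded.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:mh}.
\end{proof}

\subsection{Matching a rule that knows the normalizer}

For tails that decay regularly and more slowly than any exponential, the maximum in~\eqref{eq:phi} is eventually attained at $\tau=N$. In this case we can also remove the constant factor in the budget.

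\begin{theorem}[Asymptotically optimal budget]\label{thm:sharp}
Suppose that $\tau^{-1}\log(1/\tail(\tau))$ is nonincreasing for large $\tau$ and tends to $0$. For every $\eta\in(0,1)$ and all sufficiently large $M$,
\begin{equation}\label{eq:sharp}
    \tail(M)\le\err_M^{\med}(Q)\le\frac{21}{\eta}\,\tail\bigl((1-\eta)M\bigr).
\end{equation}
Suppose also that $\tail(a\tau)/\tail(\tau)\to0$ as $\tau\to\infty$ for each $a>1$, and define $\tau_\varepsilon$ by $\tail(\tau_\varepsilon)=\varepsilon$. As $\varepsilon\to0$, median selection reaches error $\varepsilon$ with $(1+o(1))\tau_\varepsilon$ rollouts. Every rule that returns one of the candidates needs at least $\tau_\varepsilon$, even with full knowledge of $p$ and $q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Exponential weights}

Let $q$ be the standard exponential law and let $p$ be the Gamma law with shape $2$ and scale $1$. Then $W(y)=y$, $\tail(\tau)=e^{-\tau}$, and $\Phi_N=e^{-N}/2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:mh} with $\tau=1+\sqrt M$ give
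\[
    \err_M^{\med}=e^{-\Theta(M)},\qquad \err_M^{\MH}\ge e^{-2\sqrt M-1}.
\]
Median selection needs $\Theta(\log(1/\varepsilon))$ candidates, whereas MH needs $\Omega(\log^2(1/\varepsilon))$.

\subsection{Log-normal weights}\label{subsec:lognormal}

When $\log\rho$ is a sum of many small, weakly dependent token-level terms, a natural model is that $\log W$ is normal with mean $-\sigma^2/2$ and variance $\sigma^2$. Put $H=\log(1/\tail)$. Mills' ratio and l'H\^opital's rule give
\[
    H'(\tau)=\frac{\Pr(W>\tau)}{\tail(\tau)}\sim\frac{\log\tau}{\sigma^2\tau},
    \qquad H(\tau)\sim\frac{\log^2\tau}{2\sigma^2}.
\]
Thus $\tau H'(\tau)=o(H(\tau))$ and $H(a\tau)-H(\tau)\to\infty$ for $a>1$, so both hypotheses of Theorem~\ref{thm:sharp} hold. Median selection needs $(1+o(1))\tau_\varepsilon$ rollouts. Taking $\tau=\tau_\varepsilon/e$ in~\eqref{eq:mh} shows that MH needs at least
\[
    (\tau-1)\bigl[H(\tau_\varepsilon)-H(\tau)\bigr]
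    \sim\frac{\sqrt{2\log(1/\varepsilon)}}{e\sigma}\;\tau_\varepsilon.
\]

\subsection{Scope and practical implications}

The advantage of median selection concerns small errors in the presence of rare, heavy candidates. For $\varepsilon\le1/2$, MH reaches error $2\varepsilon$ with $\lceil2\tau\log(1/\varepsilon)\rceil$ rollouts whenever $\tail(\tau)\le\varepsilon$ \citep[Theorem~1]{shin2026}. Up to constants, no rule can therefore save more than a factor $\log(1/\varepsilon)$ over MH, and exponential weights realize this saving in full. Median selection does not remove the exponential cost of covering the target for long responses. The constants in Theorem~\ref{thm:main} are not optimized, and we report no language-model experiments.

Some loss relative to MH is unavoidable, because a selector that improves on MH for one instance must be worse for another \citep[Corollary~1]{kurennoy2026}. In Example~\ref{ex:rare} with $M=4$, median selection is more accurate exactly when $\delta<1/3$.

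Our budget is a hard limit on the number of rollouts, as in batched generation. The lower bound does not concern the expected cost of an unbounded stopping rule. Our metric is total variation, but on finite instances it also controls $\KL(\nu\|p)$, the gap in the consensus objective of policy composition. If $\rho\le1$, then $h=\nu/p\le M/\rho_{\min}$, and the inequality $h\log h-h+1\le(1-h)_++(h-1)_+\log h$ gives
\[
    \KL(\nu\|p)\le\bigl[1+\log(M/\rho_{\min})\bigr]\,\|\nu-p\|_{\rm TV}.
\]

\section{Related work}\label{sec:literature}

\paragraph{Selection with an unknown normalizer.}
The closest works are \citet{kurennoy2026} and \citet{shin2026}. Both identify MH with the priority-sampling rule of \citet{duffield2007} and prove dominance, minimax, and uniqueness results. We take the integral formula~\eqref{eq:coefficients} from the former, where it is used with the endpoint $1/\max_ir_i$. Our lower bound develops the finite-difference argument of their Proposition~5, which treats nearly constant weights by using the degree of a selector's output polynomial. We use bounds on its lower derivatives to treat every weight level. \citet{skare2003} and \citet{cardoso2022} reduce the bias of importance resampling by adjusting the weights and by iterating the resampling step, respectively.

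\paragraph{Unbounded weights.}
\citet{mengersen1996} showed that independence MH is geometrically ergodic exactly when the weights are bounded, and \citet{andrieu2018} established the corresponding restriction for iterated resampling. \citet{deligiannidis2024} give polynomial rates for MH under moment assumptions. Corollary~\ref{cor:geometric} shows that boundedness is not a requirement of the selection problem itself.

\paragraph{Sample complexity of approximate sampling.}
\citet{chatterjee2018} locate the sample size needed for importance sampling on the logarithmic scale. \citet{block2023} and \citet{flamich2024} study selection under divergence constraints when the density ratio is available. Theorem~\ref{thm:main} treats each weight law separately, assumes no normalizer, and leaves no logarithmic gap.

\paragraph{Signed estimators of reciprocals.}
Products of independent factors $1-s\rho(Y_i)$ are a standard device for estimating $1/Z$ without bias \citep{booth2007,lyne2015}, and Lemma~\ref{lem:fixed} uses the same device. Such estimators can be negative, and this cannot be avoided in general \citep{jacob2015}. The median endpoint restores nonnegativity at a cost in bias that Theorem~\ref{thm:main} shows to be necessary.

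\section{Conclusion}\label{sec:conclusion}

We have determined, up to universal constants, how many independent rollouts are needed to sample from an unnormalized target, for every weight distribution and every accuracy. One rule attains this budget in all cases, and it differs from MH only in the endpoint of an integral. It converges geometrically whenever any rule can, and for log-normal weights it asymptotically matches a rule that knows the target. It remains open to find the exact optimal exponent for light-tailed weights, and to measure the gains at the small budgets used in language-model decoding.

\appendix
\section{Proofs of the main results}\label{app:proofs}

We first verify the selection probabilities. We then bound the error of median selection for exponential tails, pass to general tails by truncation, and prove the matching lower bound. The comparison with MH and the proof of Theorem~\ref{thm:sharp} come last. We write $\E[X;A]$ for $\E[X\mathbf 1_A]$. Whenever the index $m$ appears, the pool is sorted as in~\eqref{eq:pivot}.

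\subsection{The selection probabilities}\label{app:valid}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
The weights are independent and integrable, so Fubini's theorem applies. By symmetry, the left-hand side equals
\[
    M\,\E[\rho;A]\int_0^t(1-sZ)^{M-1}\,ds=p(A)\bigl[1-(1-tZ)^M\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The coefficients sum to $1$ by~\eqref{eq:coefficients}, because $1-t_*r_m=0$. To prove nonnegativity, fix $j$ and put
\[
    G(s)=\prod_{i\ge m,\,i\ne j}(1-sr_i),\qquad
    S=\sum_{i\ge m,\,i\ne j}r_i,\qquad
    B=\sum_{i<m,\,i\ne j}r_i.
\]
Every factor of $G$ lies in $[0,1]$ for $s\in[0,t_*]$. If $B=0$, the integrand is $G$ and we are done. Otherwise, since $r_m$ is the largest weight with index at least $m$, we have $S\ge\sum_{i>m}r_i\ge B>0$.

Let $e_k$ be the $k$th elementary symmetric polynomial in the weights that make up $B$, and let $I_k=\int_0^{t_*}s^kG(s)\,ds$. Expanding the factors with $i<m$ gives the finite sum
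\[
    a_j(t_*)=r_j\sum_{k\ge0}(-1)^ke_kI_k.
\]
The product rule gives $-G'\ge SG$ on $[0,t_*]$. Integration by parts therefore yields
\[
    (k+1)I_k=t_*^{k+1}G(t_*)+\int_0^{t_*}s^{k+1}\bigl(-G'(s)\bigr)\,ds\ge SI_{k+1}.
\]
Also $(k+1)e_{k+1}\le Be_k$, because each monomial of $e_{k+1}$ occurs $k+1$ times in the expansion of $Be_k$. Hence $e_{k+1}I_{k+1}\le(B/S)e_kI_k\le e_kI_k$. An alternating sum of nonnegative, nonincreasing terms is nonnegative.
\end{proof}

\subsection{Comparing the median with a fixed endpoint}\label{app:decomposition}

Assume $M\ge2$, and define
\[
    D(s)=\sum_{j=1}^Mr_j\prod_{i\ne j}|1-sr_i|.
\]
The sum $\sum_j|a_j(t_*)-a_j(t)|$ is at most the integral of $D$ between $t$ and $t_*$. Lemma~\ref{lem:fixed} thus gives, for every fixed $t>0$,
\begin{equation}\label{eq:decomposition}
    \err_M^{\med}\le|1-tZ|^M+L_t+U_t,
\end{equation}
where
\[
    L_t=\int_0^t\E[D(s);\,t_*<s]\,ds,
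    \qquad
    U_t=\E\Bigl[\int_t^{t_*}D(s)\,ds;\ t_*>t\Bigr].
\]
We control these terms with three deterministic facts.

\begin{lemma}[Pool inequalities]\label{lem:pool}
Every pool with $M\ge2$ has the following properties.
\begin{enumerate}
    \item[(a)] $M-m\ge\lfloor M/2\rfloor$.
    \item[(b)] Let $0<b<r_m$. Let $B_b$ be the sum of the weights exceeding $b$, and let $S_b$ be the sum of the other weights. Then $S_b\le B_b+b\le2B_b$.
    \item[(c)] For $0\le t<t_*$,
    \[
        \int_t^{t_*}D(s)\,ds\le13\prod_{i>m}(1-tr_i)^{1/2}\le17\exp\Bigl(-\frac t4\sum_{i=1}^Mr_i\Bigr).
    \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The definition of $m$ gives $(m-1)r_m\le(M-m)r_m$. Thus the integer $M-m$ is at least $(M-1)/2$.

(b) By (a), the index $m+1$ exists. It does not qualify in~\eqref{eq:pivot}, so $\sum_{i>m+1}r_i<\sum_{i\le m}r_i\le B_b$. The weights in $S_b$ have indices at least $m+1$, and index $m+1$ contributes at most $b$. Hence $S_b\le B_b+b$. Finally, $b<r_m\le B_b$.

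(c) Put $S=\sum_{i>m}r_i$, so that $\sum_{i<m}r_i\le S$ and $\sum_ir_i\le2S+r_m$. We have $|1-x|\le e^{x/3}$ for all $x\ge0$, since the minimum of $e^{x/3}-x+1$ is $4-3\log3>0$. For $s\in[t,t_*]$ and any $j$, it follows that
\[
    \prod_{i<m,\,i\ne j}|1-sr_i|\le e^{sS/3}.
\]
The factors with $i\ge m$ lie in $[0,1]$, and the one with $i=m$ is the smallest. Therefore
\[
    \prod_{i\ge m,\,i\ne j}(1-sr_i)\le\prod_{i>m}(1-sr_i)\le e^{-sS/2}\prod_{i>m}(1-tr_i)^{1/2}.
\]
The first inequality in (c) now follows from $\int_0^{t_*}(2S+r_m)e^{-sS/6}\,ds\le12+1$. For the second, the product is at most $e^{-tS/2}$. Moreover, $2tS\ge t\sum_ir_i-1$ because $tr_m<1$, and $13e^{1/4}<17$.
\end{proof}

In the next results, $X>0$ is a weight function with mean $z\le1$. We write $\err_M^{\med}[X]$ for the error of median selection with weights $X$ and target $qX/z$.

\begin{lemma}[Exponential-moment bound]\label{lem:chernoff}
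For $0<\theta\le t\le1$, put
\[
    \alpha=\E[Xe^{-2tX}],\qquad \zeta=\E[Xe^{\theta X};\,X>1/t],
\]
and assume $\zeta<\infty$. Then, for $M\ge2$,
\[
    \err_M^{\med}[X]\le18e^{-\alpha tM/4}+\frac{6(1+\zeta)}{\alpha}\,e^{-(M-1)(\alpha\theta-\zeta t)}.
\]
\end{lemma}
\begin{proof}
Since $1-e^{-x}\ge xe^{-x}$, we have
\begin{equation}\label{eq:laplace}
    \E e^{-uX}\le1-\alpha u\qquad\text{for }0\le u\le2t.
\end{equation}
The first term of~\eqref{eq:decomposition} is at most $e^{-tzM}\le e^{-\alpha tM}$. Lemma~\ref{lem:pool}(c), independence, and~\eqref{eq:laplace} give $U_t\le17e^{-\alpha tM/4}$.

To bound $L_t$, let $\chi(x)=e^{\theta x}$ for $x>1/t$ and $\chi(x)=e^{-\theta x}$ otherwise. If $t_*<s\le t$, then $r_m>1/t$. Lemma~\ref{lem:pool}(b) with $b=1/t$ gives $\prod_i\chi(r_i)\ge e^{-\theta/t}\ge1/e$. Consequently,
\[
    \E[D(s);\,t_*<s]\le eM\,\E[X\chi(X)]\,\bigl(\E[|1-sX|\chi(X)]\bigr)^{M-1}.
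\]
Here $\E[X\chi(X)]\le1+\zeta$. We have $|1-sX|\le e^{-sX}$ when $X\le1/t$, and $|1-sX|\le tX$ when $X>1/t$. By~\eqref{eq:laplace},
\[
    \E[|1-sX|\chi(X)]\le\E e^{-(s+\theta)X}+\zeta t\le e^{-\alpha s-(\alpha\theta-\zeta t)}.
\]
Integrating over $s\ge0$ and using $eM/(M-1)\le6$ completes the proof.
\end{proof}

\subsection{Weights with exponential tails}\label{app:exponential}

The next bound is uniform in the decay rate. Small rates describe widely dispersed weights, and large rates describe nearly constant weights.

\begin{lemma}[Exponential tails]\label{lem:exponential}
There is a universal $c\in(0,1)$ with the following property. Suppose that $\gamma>0$, $1/2\le z\le1$, and
\[
    \E(1-X)_+\le2e^{-\gamma},\qquad \E(X-\tau)_+\le2e^{-\gamma\tau}\quad\text{for all }\tau\ge1.
\]
Then $\err_M^{\med}[X]\le45e^{-c\gamma M}$ for all $M\ge2$.
\end{lemma}
\begin{proof}
We distinguish three ranges of $\gamma$.

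\paragraph{Case 1: $\gamma\le1$.}
Put $V=\gamma X$. For each integer $j\ge1$,
\[
    \Pr(V>j+1)\le\E(V-j)_+\le2\gamma e^{-j},
    \qquad\text{so}\qquad
    \E[X;\,j+1<V\le j+2]\le2(j+2)e^{-j}.
\]
There is therefore a universal integer $J$ with $\E[X;V>J]\le1/8$. Apply Lemma~\ref{lem:chernoff} with $\theta=t=\gamma/K$, for an integer $K\ge2$. Then
\[
    \alpha\ge\tfrac38e^{-2J/K},
    \qquad
    \zeta\le2\sum_{j\ge K-1}(j+2)e^{(j+2)/K-j}.
\]
Fix a universal $K$ so large that $\alpha\ge1/4$ and $\zeta\le1/8$. Since $M-1\ge M/2$, the error is at most
\[
    18e^{-tM/16}+27e^{-(M-1)t/8}\le45e^{-\gamma M/(16K)}.
\]

\paragraph{Case 2: $1<\gamma<64$.}
The hypotheses also hold with rate $1$. By Case 1, the error is at most $45e^{-M/(16K)}\le45e^{-\gamma M/(1024K)}$.

\paragraph{Case 3: $\gamma\ge64$.}
Put $\beta=e^{-\gamma/16}\le e^{-4}$, and use~\eqref{eq:decomposition} with $t=1$. Its first term is at most $\beta^M$, because $0\le1-z\le\E(1-X)_+\le2\beta^{16}$.

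For $U_1$, Jensen's inequality gives $\E(1-X)_+^{1/2}\le\sqrt2\beta^8\le\beta^3$. By Lemma~\ref{lem:pool}(a), the product in Lemma~\ref{lem:pool}(c) has at least $\lfloor M/2\rfloor\ge M/3$ factors, all in $[0,1]$. Summing over the subsets of $\lfloor M/2\rfloor$ candidates gives
\[
    U_1\le13\cdot2^M\beta^{3\lfloor M/2\rfloor}\le13(2\beta)^M.
\]

For $L_1$, first let $1-\beta\le s\le1$. Then $\E|1-sX|\le\beta+\E|1-X|\le2\beta$, so $\E D(s)\le M(2\beta)^{M-1}$.

Now let $0<s<1-\beta$ and put $b=1/s>1+\beta$. Define $\chi(x)=\beta^{-2x}$ for $x>b$ and $\chi(x)=\beta^x$ otherwise. On $\{t_*<s\}$, Lemma~\ref{lem:pool}(b) gives $\prod_i\chi(r_i)=\beta^{S_b-2B_b}\ge1$. Markov's inequality gives $\Pr(X>1+\beta)\le2\beta^{15}$ and $\Pr(X>j+1)\le2\beta^{16j}$ for $j\ge1$. Hence
\[
    \E[X\beta^{-2X};\,X>1+\beta]\le4\beta^{11}+2\sum_{j\ge1}(j+2)\beta^{14j-4}\le\beta.
\]
By convexity, $\beta^x\le\beta+(1-x)_+$ for $x\ge0$, so $\E\beta^X\le2\beta$. The quantity $|1-sX|$ is at most $1$ when $X\le b$ and at most $X$ when $X>b$. It follows that
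\[
    \E[|1-sX|\chi(X)]\le3\beta,\qquad \E[X\chi(X)]\le2.
\]
Thus $\E[D(s);t_*<s]\le2M(3\beta)^{M-1}$ for all $s\in(0,1]$, and the same bound holds for $L_1$.

Adding the three terms and using $M\le2^{M-1}$ and $6\beta\le\beta^{1/2}$, we find that the error is at most
\[
    16(6\beta)^{M-1}\le16\beta^{M/4}=16e^{-\gamma M/64}.
\]
The lemma follows with $c=1/(1024K)$.
\end{proof}

\subsection{Truncation and the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

If $\tail(1)=0$, the weights are constant and every selector is exact. We therefore assume $\tail(1)>0$. For $N\ge1$, define $\lambda_N\in(0,\infty)$ by $\Phi_N=e^{-\lambda_NN}$. By~\eqref{eq:phi},
\begin{equation}\label{eq:rate}
    \tail(\tau)\le2e^{-\lambda_N\tau}\qquad\text{for }1\le\tau\le N.
\end{equation}

\begin{lemma}[Truncation]\label{lem:truncation}
Let $N\ge1$ and $\xi>0$. Put $X=\min\{W,(1+\xi)N\}$ and $\gamma=\lambda_N/(1+\xi)$. Then $X$ satisfies both tail conditions of Lemma~\ref{lem:exponential}, its mean satisfies $1-2\Phi_N\le z\le1$, and
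\[
    \err_M^{\med}(Q)\le\err_M^{\med}[X]+\Bigl(2+\frac{2M}{\xi N}\Bigr)\Phi_N.
\]
\end{lemma}
\begin{proof}
We have $\E(1-X)_+=\tail(1)\le2e^{-\gamma}$. The bound on $\E(X-\tau)_+$ follows from~\eqref{eq:rate} when $\tau\le N$. When $N<\tau\le(1+\xi)N$, it follows from $\tail(N)\le2e^{-\lambda_NN}\le2e^{-\gamma\tau}$. For larger $\tau$, the expectation is $0$.

Next, $1-z\le\tail(N)\le2\Phi_N$. The truncated target $p_X=qX/z$ satisfies $p\ge zp_X$, so $\|p-p_X\|_{\rm TV}\le1-z\le2\Phi_N$. Median selection has the same selection probabilities under $W$ and $X$ unless some candidate has $W>(1+\xi)N$. By Markov's inequality and a union bound, this has probability at most $M\tail(N)/(\xi N)$. The triangle inequality gives the claim.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
If $Q'\in\nbhd(Q)$ and $N\ge1$, then $\Phi_{8N}(Q')\le3\Phi_N(Q)$.
\end{lemma}
\begin{proof}
Scale the weights so that $Q$ has mean $1$. Let $f=dQ'/dQ$, and let $Z'$ and $\widetilde\tail$ be the mean and tail function of $Q'$. Then $Z'\ge1/2$ and
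\[
    |Z'-1|=|\E(f-1)(W-1)|\le\tfrac12\E|W-1|=\tail(1).
\]
Moreover, $\widetilde\tail(\tau)=\E[f\,(W-\tau Z')_+]/Z'\le3\E(W-\tau Z')_+$. This is at most $3\tail(\tau/2)$ for $\tau\ge2$, and at most $3\tail(1)+3|Z'-1|\le6\tail(1)$ for $1\le\tau\le2$.

Put $\tau'=\max\{1,\tau/2\}$. Since $\widetilde\tail\le1$, we obtain $(\widetilde\tail(\tau)/2)^4\le\frac38\tail(\tau')\le\tail(\tau')/2$. If $\tau\le2N$, then $\tau'\le N$ and
\[
    \bigl(\widetilde\tail(\tau)/2\bigr)^{8N/\tau}\le\bigl(\tail(\tau')/2\bigr)^{2N/\tau}\le\bigl(\tail(\tau')/2\bigr)^{N/\tau'}\le\Phi_N(Q).
\]
If $2N<\tau\le8N$, the left-hand side is at most $\widetilde\tail(2N)/2\le3\tail(N)/2\le3\Phi_N(Q)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $C_1=47+4/c$, $M\ge C_1$, and $N=cM/2\ge1$. We claim that
\[
    \err_M^{\med}(Q)\le C_1\Phi_N(Q).
\]
This is immediate if $\Phi_N\ge1/4$. Otherwise, apply Lemma~\ref{lem:truncation} with $\xi=1$. The truncated weight has mean at least $1/2$, so Lemma~\ref{lem:exponential} gives
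\[
    \err_M^{\med}[X]\le45e^{-c\lambda_NM/2}=45\Phi_N.
\]
Truncation adds $(2+4/c)\Phi_N$, which proves the claim. Since $N\ge M/C_1$, monotonicity gives $\err_M^{\med}(Q)\le C_1\Phi_{M/C_1}(Q)$. Applying this bound to each $Q'\in\nbhd(Q)$ and using Lemma~\ref{lem:stability} proves the last inequality in~\eqref{eq:main} with $C=8C_1$. The middle inequality holds by the definition of $R_M$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}\label{app:lower}

The following lemma completes the proof of Theorem~\ref{thm:main}. It uses a slightly smaller neighborhood, which we need in Appendix~\ref{app:adaptive}.

\begin{lemma}\label{lem:lower}
For every $Q$, every $M\ge1$, and every selector $\mathsf A$, there is a weight law $Q'$ with $|dQ'/dQ-1|\le1/4$ and $\err_M^{\mathsf A}(Q')\ge\Phi_{129M}(Q)$.
\end{lemma}
\begin{proof}
Scale the weights so that $Q$ has mean $1$. Let $\tau$ attain the maximum defining $\Phi_{129M}$, and put $x=\tail(\tau)/2\le1/2$. We may assume $x>0$. If $\tau\ge M$, then $\Phi_{129M}\le\tail(M)$, and~\eqref{eq:coverage} proves the claim with $Q'=Q$. If $\tau<M$, it suffices to find an error of at least
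\begin{equation}\label{eq:lower-goal}
    x^{17+112M/\tau}.
\end{equation}

\paragraph{Step 1: Vary the mass above level $\tau$.}
Let $A=\{W>\tau\}$ and $u=Q(A)$, so $0<u<1/\tau$. Put
\[
    \mu_1=\E[W\mid A]>\tau,\qquad \mu_0=\E[W\mid A^c]\in(0,1),\qquad d=\mu_1-\mu_0.
\]
Since $u\mu_1+(1-u)\mu_0=1$,
\begin{equation}\label{eq:spread}
    2x\le u(\mu_1-1)=u(1-u)d=(1-u)(1-\mu_0)\le1-u.
\end{equation}
Set $\ell=u(1-u)/4$. For $v\in[u-\ell,u]$, let
\[
    Q_v=vQ(\cdot\mid A)+(1-v)Q(\cdot\mid A^c).
\]
Each $Q_v$ has density within $1/4$ of $1$ with respect to $Q$, and its mean is $\mu_0+vd\le1$. Its target assigns to $A$ the mass
\[
    f(v)=\frac{v\mu_1}{\mu_0+vd}=\frac{\mu_1}{d}\Bigl(1-\frac{\mu_0}{\mu_0+vd}\Bigr).
\]
Because $\mu_1\ge d$, we have on this interval
\begin{equation}\label{eq:target-derivative}
    |f^{(k)}(v)|\ge\mu_0\,k!\,d^k\qquad\text{for all }k\ge1.
\end{equation}

\paragraph{Step 2: Bound the selector's derivatives.}
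Let $g(v)$ be the probability that $\mathsf A$ returns a weight in $A$ under $Q_v$. Given which candidates fall in $A$, the law of the pool does not depend on $v$. Therefore
\[
    g(v)=\sum_{j=0}^M\varphi_j\binom Mjv^j(1-v)^{M-j}
    \qquad\text{with }\varphi_j\in[0,1].
\]
For $k\le M$, the derivative $g^{(k)}(v)$ is $M!/(M-k)!$ times an average of $k$th differences of the $\varphi_j$. Hence
\begin{equation}\label{eq:selector-derivative}
    |g^{(k)}(v)|\le(2M)^k,\qquad\text{and}\qquad g^{(k)}=0\quad\text{for }k>M.
\end{equation}

\paragraph{Step 3: Treat the case of very small $\mu_0$.}
If $\tau\ge2$, then $u\le1/2$, so $1-u\ge4^{-u}\ge4^{-1/\tau}\ge x^{2/\tau}$. If $\tau<2$, then~\eqref{eq:spread} gives $1-u\ge x\ge x^{2/\tau}$. In both cases,
\[
    \tfrac12(1-u)^M\ge x^{1+2M/\tau}.
\]
Under $Q$, the selector returns a weight in $A^c$ with probability at least $(1-u)^M$, while the target mass of $A^c$ is at most $\mu_0$. If $\mu_0\le(1-u)^M/2$, the error at $Q$ is at least $x^{1+2M/\tau}$, which proves~\eqref{eq:lower-goal}. From now on, assume
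\begin{equation}\label{eq:mu0}
    \mu_0>\tfrac12(1-u)^M\ge x^{1+2M/\tau}.
\end{equation}

\paragraph{Step 4: Compare finite differences.}
We choose an integer $k\le3+22M/\tau$ such that $|g^{(k)}|\le\mu_0k!d^k/2$. If $\tau<2$, take $k=M+1$, for which $g^{(k)}=0$. If $\tau\ge2$, take $k=\lceil22M/\tau\rceil+2$. In this case $d\ge\tau-1\ge\tau/2$, so
\[
    k!\,d^k\ge(kd/e)^k\ge(4M)^k.
\]
Also $\mu_0\ge4^{-M/\tau}/2$ by Step 3, so $2^k\mu_0\ge2$. Thus $\mu_0k!d^k\ge2(2M)^k$, and~\eqref{eq:selector-derivative} gives the required bound.

By~\eqref{eq:target-derivative}, $|(f-g)^{(k)}|\ge\mu_0k!d^k/2$ throughout $[u-\ell,u]$. The $k$th difference of $f-g$ across this interval, with step $\ell/k$, equals $(\ell/k)^k$ times a value of this derivative. Its magnitude is at most $2^k\max_v|f(v)-g(v)|$. Therefore
\[
    \max_v|f(v)-g(v)|\ge\frac{\mu_0}2\,k!\Bigl(\frac{d\ell}{2k}\Bigr)^k\ge\frac{\mu_0}2\Bigl(\frac{d\ell}{2e}\Bigr)^k.
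\]
By~\eqref{eq:spread}, $d\ell\ge x/2$, so $d\ell/(2e)\ge x/16\ge x^5$. Together with~\eqref{eq:mu0}, this gives an error of at least $x^{2+2M/\tau+5k}\ge x^{17+112M/\tau}$ at some $Q_v$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:mh} and Corollary~\ref{cor:geometric}}\label{app:mh}

\begin{proof}[Proof of Proposition~\ref{prop:mh}]
Let $A=\{W>\tau\}$ and $F(s)=\E(1-sW)_+$. Then $-F'(s)=p(W<1/s)$ almost everywhere. Averaging the probabilities $a_j(1/\max_ir_i)$ shows that MH's output law $\nu$ satisfies
\[
    \nu(A)=M\int_0^{1/\tau}p(\tau<W<1/s)\,F(s)^{M-1}\,ds.
\]
For $s<1/\tau$, we have $p(\tau<W<1/s)=p(A)+p(W<1/s)-1\le p(A)\,p(W<1/s)$. Hence $\nu(A)\le p(A)[1-F(1/\tau)^M]$. Since $p(A)\ge\tail(\tau)$ and $F(1/\tau)\ge1-1/\tau$, this proves~\eqref{eq:mh}.

We now bound each term $(\tail(\tau)/2)^{6M/\tau}$ of $\Phi_{6M}$ by MH's error. For $M\le\tau\le6M$, use~\eqref{eq:coverage}. For $2\le\tau\le M$, the bound~\eqref{eq:mh} is at least
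\[
    \tail(\tau)4^{-M/\tau}\ge(\tail(\tau)/2)^{1+2M/\tau}\ge(\tail(\tau)/2)^{6M/\tau}.
\]
For $\tau<2$, put $y=\tail(1)/2\le1/2$. The function $\tail$ is $1$-Lipschitz, so $\tail(1+y)\ge y$. Applying~\eqref{eq:mh} at level $1+y$ gives an error of at least
\[
    y\Bigl(\frac y{1+y}\Bigr)^M\ge y^{3M}\ge(\tail(\tau)/2)^{6M/\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geometric}]
If (i) holds, then~\eqref{eq:coverage} shows that $\Pr(W>M+1)\le\tail(M)$ decays geometrically, which gives (ii). If (ii) holds, then $\tail(\tau)\le e^{-u\tau}\E e^{uW}/u$. Since also $\tail\le1$, there is a $\lambda>0$ with $\tail(\tau)\le2e^{-\lambda\tau}$ for all $\tau\ge1$. Then $\Phi_N\le e^{-\lambda N}$, and Theorem~\ref{thm:main} gives (iii). Clearly (iii) implies (i).

If $W$ is not essentially bounded, then $\tail(\tau)>0$ for all $\tau$. By~\eqref{eq:mh}, $\liminf_M(\err_M^{\MH})^{1/M}\ge1-1/\tau$ for every $\tau$, which excludes geometric convergence.
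\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The lower bound is~\eqref{eq:coverage}. The function $\tau^{-1}\log(2/\tail(\tau))$ is positive and continuous, and it eventually decreases to $0$. For large $N$, its minimum on $[1,N]$ is therefore attained at $N$. Thus $\Phi_N=\tail(N)/2$ and $\lambda_N\to0$.

Put $\xi=\eta/3$ and $N=M/(1+\xi)^3\ge(1-\eta)M$. Take $X$ and $\gamma$ from Lemma~\ref{lem:truncation}. We apply Lemma~\ref{lem:chernoff} with
\[
    \theta=\frac{\gamma}{1+\xi},\qquad t=8\gamma,
\]
which is allowed for large $M$ because $\gamma\to0$. As $M\to\infty$, we have $X\to W$ and $t\to0$, so $\alpha\to1$ by dominated convergence.

We next show that $\zeta\to0$. Let $h=1/(16\gamma)\to\infty$, so that $1/t=2h$. For integers $j\ge1$ and large $M$,
\[
    \Pr(X>(j+1)h)\le\frac{\E(X-jh)_+}h\le\frac{\min\{\tail(h),\,2e^{-j/16}\}}h.
\]
Splitting $\{X>2h\}$ into intervals of length $h$ gives
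\[
    \zeta\le\sum_{j\ge1}(j+2)\exp\Bigl(\frac{j+2}{16(1+\xi)}\Bigr)\min\{\tail(h),\,2e^{-j/16}\}.
\]
Each term tends to $0$ because $\tail(h)\to0$. The second entry of the minimum gives a summable bound independent of $M$. Hence $\zeta\to0$.

For all large $M$, we consequently have $6(1+\zeta)/\alpha\le7$ and
\[
    \frac{\alpha tM}4\ge\gamma M\ge\lambda_NN,
    \qquad
    (M-1)(\alpha\theta-\zeta t)\ge\frac{M\theta}{1+\xi}=\lambda_NN.
\]
Lemma~\ref{lem:chernoff} gives $\err_M^{\med}[X]\le25\Phi_N$. Since $2M/(\xi N)=2(1+\xi)^3/\xi\le15/\eta$, Lemma~\ref{lem:truncation} yields
\[
    \err_M^{\med}(Q)\le\Bigl(27+\frac{15}\eta\Bigr)\frac{\tail(N)}2\le\frac{21}\eta\,\tail\bigl((1-\eta)M\bigr).
\]

Finally, $\tail$ is strictly decreasing, so~\eqref{eq:coverage} shows that error $\varepsilon$ requires $M\ge\tau_\varepsilon$. Fix $\eta$ and let $M\ge\tau_\varepsilon/(1-\eta)^2$. As $\varepsilon\to0$, the additional hypothesis and~\eqref{eq:sharp} bound the error of median selection by
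\[
    \frac{21}\eta\,\tail\Bigl(\frac{\tau_\varepsilon}{1-\eta}\Bigr)=o(\varepsilon).
\]
Since $\eta$ is arbitrary, a budget of $(1+o(1))\tau_\varepsilon$ suffices.\qed

\section{Extension to adaptive decoders}\label{app:adaptive}

A decoder can use more information than a selector. It can inspect the responses, choose which prefixes to evaluate, and return a response that it has never scored. These abilities can help when the policies have additional structure. They do not improve on Theorem~\ref{thm:main} for guarantees that depend only on the weight law.

\begin{proposition}[Lower bound for adaptive decoders]\label{prop:adaptive}
Let $Q$ have finite support in $(0,1]$. Consider a randomized algorithm that adaptively queries the next-token distributions of two policies at no more than $M$ prefixes and then outputs any response. Consider all equally weighted compositions with two-token responses, finite vocabularies, and weight law in $\nbhd(Q)$. The supremum of the algorithm's total variation error over these instances is at least $\Phi_{129(M+1)}(Q)$.
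\end{proposition}
\begin{proof}
We use the two-token construction of \citet[Appendices~B.2 and~B.3]{kurennoy2026}. Both policies choose the first token $j$ uniformly from $\{1,\ldots,n\}$. After $j$, their laws for a binary second token are $(b_j,1-b_j)$ and $(1-b_j,b_j)$, where $b_j\le1/2$ solves $2\sqrt{b_j(1-b_j)}=r_j$. The local decoder is uniform, and both responses beginning with $j$ have weight $r_j$. The weight law is the empirical distribution $\widehat Q_n$ of $r_1,\ldots,r_n$.

Draw the $r_j$ independently from a law $Q'$. A query at a new first token reveals one fresh draw from $Q'$, and other queries reveal nothing. Reveal the weight of the output with at most one more query. The output's weight is then distributed as the weight chosen by a selector from $M+1$ iid draws. This selector simulates the algorithm, supplying a new draw whenever one is needed. It depends on $n$ but not on $Q'$.

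By Lemma~\ref{lem:lower}, we can choose $Q'$ with $|dQ'/dQ-1|\le1/4$ so that the selected weight has total variation distance at least $\Phi_{129(M+1)}(Q)$ from the target weight law of $Q'$. The support of $Q$ is finite, so $\widehat Q_n-Q'\to0$ in probability, uniformly over these choices of $Q'$. With probability $1-o(1)$, the law $\widehat Q_n$ therefore lies in $\nbhd(Q)$, and its target weight law is within $o(1)$ of that of $Q'$. By convexity of total variation, some realization with $\widehat Q_n\in\nbhd(Q)$ has error at least $\Phi_{129(M+1)}(Q)-o(1)$. Letting $n\to\infty$ proves the claim.
\end{proof}

\end{document}
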